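\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\xs}{x^{\star}}
\newcommand{\fs}{f^{\star}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\fin}{\varphi_{\mathrm{in}}}
\newcommand{\fout}{\varphi_{\mathrm{out}}}
\newcommand{\Eproof}{\hfill$\square$}

\begin{document}
\title{The cost of affine invariance in self-concordant-like minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Damped Newton methods for a self-concordant-like function with constant $M$ combine an affine-invariant direction with a step-size that depends on the Euclidean norm. We determine what such a design can achieve. Let the starting point be within distance $r/M$ of a minimizer at which the Hessian has condition number at most $\kappa$. For smooth unconstrained problems of unrestricted dimension, the optimal worst-case number of iterations in which a deterministic method with affine-invariant directions halves the objective residual is
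\[
1+\kappa^{1/3}(e^r-r-1)^{2/3},
\]
up to powers of $1+r+\ln\kappa$. The lower bound allows arbitrary step-sizes, momentum and derivatives of every order. It is exponential in $r$ even for $\kappa=1$, where the gradient method needs only $O(1+r^2)$ iterations. We also enlarge the Euclidean radius of quadratic convergence of the proximal-Newton method from order $\kappa^{-1/2}/M$ to order $\kappa^{-1/4}/M$. No method of the above type improves the exponent $1/4$.
\end{abstract}

\section{Introduction}
We study Newton-type methods for the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\{F(x):=f(x)+g(x)\},
\end{equation}
in which $g$ is proper, closed and convex, and $f$ belongs to the following class.

\begin{definition}\label{de:scl}
A convex function $f\in\mathcal C^3(\R^n)$ is $M$-self-concordant-like, where $M>0$, if for all $x,u,v\in\R^n$:
\begin{equation}\label{eq:scl}
|D^3f(x)[u,u,v]|\le M\norm{v}_2\,D^2f(x)[u,u].
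\end{equation}
\end{definition}

The class goes back to Bach \cite{Bach} and contains logistic losses and sums of exponentials. Its members are also called quasi-self-concordant. Tran-Dinh, Li and Cevher \cite{TLC} state the condition for $v=u$ and use the form \eqref{eq:scl} in their proofs. Our hard instances satisfy \eqref{eq:scl}, and hence both versions.

The proximal-Newton algorithm of \cite{TLC} moves along the Newton direction $d^k$ with the analytic step-size $\ln(1+r_k)/r_k$, where $r_k=M\norm{d^k}_2$. The direction does not depend on the choice of coordinates, so the Euclidean norm enters only through a scalar. The algorithm needs no line-search, but its guarantees depend on the smallest eigenvalue of the Hessian. We ask how much a better analysis, a better step-size or acceleration could improve them.

We measure an instance by a bound $r\ge M\norm{x^0-\xs}_2$ on the distance to a solution $\xs$, and by a bound $\kappa$ on the condition number of $\nabla^2f(\xs)$. The answer is expressed through
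\begin{equation}\label{eq:S}
S:=\sqrt\kappa\,(e^r-r-1)\qquad\text{and}\qquad \Lambda:=1+r+\ln\kappa .
\end{equation}

\noindent\textbf{Contributions.} We call a method \emph{affine} if its directions are built from past iterates and derivatives in a coordinate-free way, with arbitrary scalar coefficients (Definition \ref{de:affine}). We prove three results.
\begin{enumerate}
\item The full-step proximal-Newton method converges quadratically if $S\le1/8$. This covers the Euclidean ball of radius $0.4\,\kappa^{-1/4}/M$ around $\xs$.
\item For all $r>0$ and $\kappa\ge1$ there is one instance, with $g=0$ and dimension at most $1+S^{2/3}$, on which every affine method needs $\Omega(S^{2/3}\Lambda^{-5})$ iterations to halve the objective residual. The same iteration bound holds for deterministic methods that are not told the norm in \eqref{eq:scl}.
\item For $g=0$, an affine second-order method reduces the residual by a factor $\varepsilon$ with $O\big((1+S)^{2/3}(\Lambda+\ln\frac1\varepsilon)^3\big)$ oracle calls. It is given $r$, $\kappa$, $M$ and the smallest eigenvalue of $\nabla^2f(x^0)$.
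\end{enumerate}

\noindent\textbf{Relation to prior work.}
The local results of \cite{Bach,STD,TLC} require the Newton decrement to be of order $\sqrt{\sigma}/M$, where $\sigma$ is the smallest eigenvalue of the Hessian. This covers a Euclidean ball with radius of order $\kappa^{-1/2}/M$.

Methods that use the Euclidean norm in the \emph{direction} have bounds polynomial in $r$. They include trust-region methods \cite{CMTV,KSJ} and accelerated schemes with $r^{2/3}$ dependence, up to logarithms \cite{CJJ,Doikov}. The exponent $2/3$ is optimal for ball optimization oracles \cite{CJJ}.

The closest negative result that we know is a two-dimensional example in \cite{KSJ}, where a trust region outperforms a Newton step with exact line-search. Failures of line-search Newton methods on general strictly convex functions appear in \cite{JT}. We know of no earlier lower bound for all affine-invariant methods on self-concordant-like functions. Ours uses the classical chain and resisting-oracle arguments \cite{ASS,NY,Nesterov}. The new ingredient is a hidden modification of the chain function, which places a well-conditioned minimizer close to the starting point.

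\medskip
\noindent\textbf{Paper organization.}
Section \ref{sec:prelim} defines the instances and the methods. Section \ref{sec:main} states the bounds, and Section \ref{sec:example} constructs the hard instance. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
We fix the notation, define affine methods, and record two Euclidean baselines.

\subsection{Basic definitions}
We write $\norm{u}_x:=\ip{\nabla^2f(x)u,u}^{1/2}$ for the local norm, and $\norm{u}_B:=\ip{Bu,u}^{1/2}$ for $B\succeq0$. If the Hessian of a self-concordant-like function is positive definite at one point, then it is so everywhere (Lemma \ref{le:prop}).

For $r>0$ and $\kappa\ge1$, let $\Pc(r,\kappa)$ be the set of pairs $(f,x^0)$, in any dimension, such that for some $M>0$:
\begin{itemize}
\item $f$ is $M$-self-concordant-like and has a minimizer $\xs$ with $M\norm{x^0-\xs}_2\le r$;
\item $\nabla^2f(\xs)$ is positive definite, with condition number at most $\kappa$.
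\end{itemize}
These are instances of \eqref{eq:prob} with $g=0$. We put $\fs:=f(\xs)$.

\subsection{Affine methods}
A method without a preferred coordinate system cannot break a symmetry of the information it has collected. This is the only property that we use.

\begin{definition}\label{de:affine}
An invertible affine map $\Ac$ is a \emph{symmetry} of the points $x^0,\dots,x^{k-1}$ if, for every $j<k$, we have $\Ac x^j=x^j$ and $f\circ\Ac=f$ in a neighborhood of $x^j$. A sequence $\{x^k\}_{k\ge0}$ is \emph{affine} for $f$ if each $x^k$ with $k\ge1$ is fixed by all symmetries of $x^0,\dots,x^{k-1}$. A method is affine if it generates affine sequences.
\end{definition}

Consider a deterministic method that sees derivatives of $f$ of any order at its query points and commutes with affine changes of variables. Its queries form an affine sequence. Indeed, on $f\circ\Ac$ it receives the same answers and so produces $x^k$, while by invariance it produces $\Ac^{-1}x^k$. Cubic regularization in the local norm \cite{Hanzely} is an example.

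The definition also allows arbitrary scalars. The linear part $Q$ of a symmetry satisfies $Q^T\nabla f(x^j)=\nabla f(x^j)$ and $Q^T\nabla^2f(x^j)Q=\nabla^2f(x^j)$. Hence $Q$ fixes $H^{-1}\nabla f(x^j)$ whenever $H$ is invertible and $Q^THQ=H$. Therefore
\[
x^{k+1}:=x^k-\alpha_kH_k^{-1}\nabla f(x^k)+\sum_{j<k}\theta_{kj}(x^k-x^j)
\]
is affine if $H_k$ is an invertible linear combination of past Hessians, or a BFGS matrix initialized with $\nabla^2f(x^0)$. The real coefficients may be chosen with complete knowledge of $f$, so line-searches are free. In particular, Algorithm 2 of \cite{TLC} with $g=0$ is affine, whatever step-size it uses.

\subsection{Two Euclidean baselines}
The next two methods are not affine, and we include them only for comparison. The first is a known trust-region argument \cite{CMTV,KSJ}. The second is an accepted step of Algorithm 1 of \cite{TLC} with $g=0$ and a scalar metric.

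\begin{lemma}\label{le:base}
Let $(f,x^0)\in\Pc(r,\kappa)$ and $\Delta_k:=f(x^k)-\fs$.
\begin{itemize}
\item[$\mathrm{a)}$] Let $x^{k+1}:=x^k+d^k$, where $d^k$ minimizes $\ip{\nabla f(x^k),d}+(e-2)\norm{d}_{x^k}^2$ subject to $M\norm{d}_2\le1$ and $M\norm{x^k+d-x^0}_2\le r$. Then $\Delta_{k+1}\le\big(1-\frac1{2+4r}\big)\Delta_k$.
\item[$\mathrm{b)}$] Let $x^{k+1}:=x^k+M^{-1}\ln\big(1+M\norm{\nabla f(x^k)}_2/\norm{d^k}_{x^k}^2\big)d^k$, where $d^k$ is the unit vector along $-\nabla f(x^k)$. Then $\Delta_{k+1}\le\big(1-\frac1{(1+r)(4\kappa+2r)}\big)\Delta_k$.
\end{itemize}
\end{lemma}

\section{Our complexity bounds}\label{sec:main}
We begin with small $S$, where full Newton steps suffice. We then give the lower bound and an algorithm that nearly attains it.

\subsection{The region of quadratic convergence}
The full-step proximal-Newton method is
\begin{equation}\label{eq:PN}
x^{k+1}:=\arg\min_x\Big\{\ip{\nabla f(x^k),x-x^k}+\tfrac12\norm{x-x^k}_{x^k}^2+g(x)\Big\}.
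\end{equation}

\begin{theorem}\label{th:local}
Let $f$ be $M$-self-concordant-like and let $\xs$ solve \eqref{eq:prob}. Suppose that $\nabla^2f(\xs)$ has smallest eigenvalue $\sigma>0$ and condition number at most $\kappa$, and that $M\norm{x^0-\xs}_2\le r$. If $S\le1/8$, then the iterates \eqref{eq:PN} satisfy
\[
M\norm{x^k-\xs}_2\le M\sigma^{-1/2}\norm{x^k-\xs}_{\xs}\le(2S)^{2^{k-1}},\qquad k\ge1.
\]
The condition $S\le1/8$ holds whenever $r\le0.4\,\kappa^{-1/4}$.
\end{theorem}

The one-step estimate behind this theorem is essentially in \cite{Bach,TLC}. The gain comes from measuring the contraction factor of the first step in the Euclidean norm.

\subsection{The lower bound}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. For all $r>0$ and $\kappa\ge1$ there is an instance $(f,x^0)\in\Pc(r,\kappa)$, with $f\in\mathcal C^\infty$ and dimension at most $1+S^{2/3}$, such that every affine sequence starting at $x^0$ satisfies
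\begin{equation}\label{eq:lower}
f(x^k)-\fs>\tfrac12\big(f(x^0)-\fs\big)\qquad\text{for all }k<c\,S^{2/3}\Lambda^{-5}.
\end{equation}
\end{theorem}

\noindent\textbf{Far from the solution.} For $\kappa=1$ and large $r$, the bound has order $e^{2r/3}/r^5$. By Lemma \ref{le:base}, a trust region halves the residual of the same instance in $O(r)$ iterations. The gradient algorithm of \cite{TLC} does so in $O(r^2)$ accepted steps. On this instance it is therefore exponentially faster than Newton's method with the best possible step-sizes.

\medskip
\noindent\textbf{Near the solution.} Fix $0<\theta<1/4$ and let $r=\kappa^{-1/4+\theta}$ with $\kappa\to\infty$. The Hessian is then constant, up to a factor $1+o(1)$, on a ball that contains $x^0$ and $\xs$. Nevertheless the bound has order $\kappa^{4\theta/3}/\ln^5\kappa$. Thus no affine method improves the exponent $1/4$ in Theorem \ref{th:local}.

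\medskip
Giving up invariance does not help unless the method knows the right norm.

\begin{corollary}\label{co:norm}
Consider a deterministic method, defined in every dimension, that starts at $x^0=0$ and receives $r$, $\kappa$, and the value and all derivatives of $f$ at its queries $x^k$. There are an inner product and a function $f$ such that $(f,0)\in\Pc(r,\kappa)$ with respect to that inner product, and \eqref{eq:lower} holds.
\end{corollary}

\subsection{A nearly optimal affine algorithm}
We replace the Euclidean norm by one computed at $x^0$. Let $H_0:=\nabla^2f(x^0)$ have smallest eigenvalue $\sigma_0$. Put $g_0:=\nabla f(x^0)$, which we may assume to be nonzero, $\lambda_0:=\norm{g_0}_{H_0^{-1}}$ and $\mu:=\min\{\sigma_0/M^2,\lambda_0^2\}$. Define
\begin{equation}\label{eq:B}
B:=\begin{cases}
H_0/\mu&\text{if }r\ge1/2,\\[1ex]
\dfrac2\mu\Big(H_0-\dfrac{g_0g_0^T}{\lambda_0^2}\Big)+2(1+2S)^2\dfrac{g_0g_0^T}{\lambda_0^4}&\text{if }r<1/2.
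\end{cases}
\end{equation}
The second case gives the first Newton direction its own weight.

Algorithm \ref{alg:A} runs an accelerated scheme in this norm. Its outer loop is that of Monteiro and Svaiter \cite{MS}, with geometric weights as in \cite{Doikov}. Its inner loop follows the continuation idea of \cite{MBR}. We claim novelty only for the choice \eqref{eq:B}. We give the whole analysis to make the logarithmic factors explicit without assuming a Lipschitz gradient.

\begin{algorithm}[!ht]\caption{(Accelerated affine Newton algorithm)}\label{alg:A}
\begin{algorithmic}
\STATE {\bfseries Initialization:} Form $B$ by \eqref{eq:B}. Set $D:=12(1+r)(1+S)$, $E:=e^r\lambda_0^2$, $\gamma:=D^{-2/3}$, $T:=4r+\ln(2D/\varepsilon)$, $k_{\max}:=\lceil3T/\gamma\rceil$, $A_0:=D^2/E$ and $v^0:=x^0$.
\FOR{$k=0$ {\bfseries to} $k_{\max}-1$}
\STATE 1. Set $A_{k+1}:=A_k/(1-\gamma)$, $\tau_k:=1/(\gamma^2A_{k+1})$ and $y^k:=(1-\gamma)x^k+\gamma v^k$.
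\STATE 2. Set $z:=y^k$ and $\tau:=\max\{\tau_k,\norm{\nabla f(y^k)}_{B^{-1}}\}$.
\STATE 3. While $\tau>\tau_k$, update first $z$ and then $\tau$:
\STATE \qquad $z:=z-(\nabla^2f(z)+\tau B)^{-1}\big(\nabla f(z)+\tau B(z-y^k)\big)$,
\STATE \qquad $\tau:=\max\big\{\tau_k,\ \tau/\big(1+(2+2\norm{z-y^k}_B)^{-1}\big)\big\}$.
\STATE 4. Set $x^{k+1}:=z$ and $v^{k+1}:=v^k-\gamma A_{k+1}B^{-1}\nabla f(z)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every symmetry of the query points preserves $B$. Hence these points form an affine sequence.

\begin{theorem}\label{th:upper}
Let $(f,x^0)\in\Pc(r,\kappa)$ and $\varepsilon\in(0,1)$. Algorithm \ref{alg:A} returns a point with $f(x^{k_{\max}})-\fs\le\varepsilon(f(x^0)-\fs)$. It evaluates $\nabla f$ and $\nabla^2f$ at no more than
\[
C\,(1+S)^{2/3}\big(\Lambda+\ln(1/\varepsilon)\big)^3
\]
points, where $C$ is an absolute constant.
\end{theorem}

\section{The hard instance}\label{sec:example}
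The variables are $(t,y)\in\R\times\R^m$. The starting point is $(0,0)$ and the solution is $(r,0)$, so it would suffice to move along the $t$-axis. We arrange three things. A decoy function makes the Newton direction leave the axis. A chain of steep walls around the axis blocks that direction and reveals one coordinate per iteration. Between the walls, in a region that the method does not visit, we replace the decoy by a function with the required minimizer.

\subsection{Parameters}
Fix a nondecreasing $\chi\in\mathcal C^\infty(\R)$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Its primitive $\hat\chi(s):=\int_0^s\chi$ satisfies $\max\{s-1,0\}\le\hat\chi(s)\le\max\{s,0\}$. Let $c_0>0$ be a small absolute constant, chosen last. In the construction and its analysis, $C$ denotes constants that depend only on $\chi$, and not on $c_0$. Put
\begin{gather*}
\delta:=c_0/\Lambda,\qquad t_0:=\min\{r,1\}/6,\qquad \beta:=\delta^6t_0e^r,\qquad A:=\kappa\delta^2(1+\beta),\\
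a(t):=A\cosh(t-r),\qquad Y:=\delta^2t_0^2\sqrt{a(0)},\qquad P:=e^{1/\delta},\qquad K:=P^6,\\
\ell:=13/\delta,\qquad m:=\lfloor(Y/\ell)^{2/3}\rfloor,\qquad b:=m\ell\,(1,\dots,1)\in\R^m .
\end{gather*}
We assume $m\ge1$. Note that $\norm{b}_2\le Y$.

\subsection{The decoy and the walls}
The decoy is
\[
\fout(t,y):=a(t)+\tfrac12\norm{y-(t/t_0)b}_2^2+\tfrac12\norm{(t/t_0)b}_2^2 .
\]
Let $\phi(0)=\phi'(0)=0$ and $\phi''(s):=e^{\hat\chi(|s|-1)}-1$, so that $\phi$ vanishes on $[-1,1]$. With $y_0:=0$, the walls are
\[
\Phi(y):=\sum_{i=1}^m\phi(y_i-y_{i-1}).
\]
We call the closed set $\{(t,y):\Phi(y)\le K^2\}$ the \emph{tube}.

\subsection{The inner function}
The bump $h(t):=\chi(t/t_0-1)\,\chi((2r-t)/t_0-1)$ vanishes outside $(t_0,2r-t_0)$ and equals $1$ on $[2t_0,2r-2t_0]$. Define
\begin{gather*}
\eta(t):=(t/t_0)(1-h(t)),\qquad \nu(t):=\hat\chi\big(|t-r|-5\ln(1/\delta)\big),\\
G(\xi):=\int_0^{\norm{\xi}_2}\arctan s\,ds,\qquad \Gamma(t,y):=\beta e^{\nu(t)}G\big(e^{-\nu(t)}y\big),\\
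\fin(t,y):=a(t)+\tfrac12\norm{y-\eta(t)b}_2^2+\tfrac12\norm{\eta(t)b}_2^2+h(t)\Gamma(t,y).
\end{gather*}
The factor $1-h$ removes the tilt of the decoy. The term $\Gamma$ is a rounded cone whose tip sharpens as $t$ approaches $r$. Along most of the segment from $(0,0)$ to $(r,0)$, for large $r$, the curvature in $t$ thus falls like $e^{-t}$ while the curvature in $y$ grows like $e^t$. Using both rates is what gives the factor $e^{2r/3}$.

We join the two functions inside the walls:
\begin{equation}\label{eq:hard}
\varphi:=\Phi+\fout+\psi(\Phi)\,(\fin-\fout),\qquad \psi(s):=\frac{K}{K+s}\Big(1-\chi\Big(\frac s{K^2}\Big)\Big).
\end{equation}

\begin{lemma}\label{le:member}
If $c_0$ is small enough, then $f(t,y):=\varphi(t,\delta y)$ is of class $\mathcal C^\infty$, convex and $(1+C\delta)$-self-concordant-like. Its minimizer is $(r,0)$, where its value is $A$ and its Hessian has condition number $\kappa$.
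\end{lemma}

\section{Conclusions}
For smooth self-concordant-like problems of unrestricted dimension, the quantity $S$ governs what affine methods can do. Full Newton steps converge quadratically when $S\le1/8$. For large $S$, the optimal number of iterations is $S^{2/3}$ up to powers of $\Lambda$. A bound polynomial in $r$, or independent of $\kappa$, therefore requires the norm to enter the search direction.

Our lower bound does not cover randomized directions, a fixed dimension, or subclasses such as logistic regression. It concerns the distance to the solution, and does not exclude bounds polynomial in the diameter of the initial sublevel set. We have not optimized the powers of $\Lambda$.

\begin{thebibliography}{99}
\bibitem{ASS} Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.} 178, 2019.
\bibitem{Bach} F. Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4, 2010.
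\bibitem{CJJ} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem{CMTV} M. B. Cohen, A. Madry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. \emph{FOCS}, 2017.
\bibitem{Doikov} N. Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.
\bibitem{Hanzely} S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richt\'arik, M. Tak\'a\v{c}. A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate. \emph{NeurIPS}, 2022.
\bibitem{JT} F. Jarre, Ph. L. Toint. Simple examples for the failure of Newton's method with line search for strictly convex minimization. \emph{Math. Program.} 158, 2016.
\bibitem{KSJ} S. P. Karimireddy, S. U. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
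\bibitem{MBR} U. Marteau-Ferey, F. Bach, A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. \emph{NeurIPS}, 2019.
\bibitem{MS} R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{NY} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{STD} T. Sun, Q. Tran-Dinh. Generalized self-concordant functions: a recipe for Newton-type methods. \emph{Math. Program.} 178, 2019.
\bibitem{TLC} Q. Tran-Dinh, Y.-H. Li, V. Cevher. Composite convex minimization involving self-concordant-like cost functions. arXiv:1502.01068, 2015.
\end{thebibliography}

\appendix
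\section{Appendix: Proofs}
After collecting some inequalities, we prove the baselines and the local result, then the lower bound, and finally the upper bound.

\subsection{Inequalities for self-concordant-like functions}

\begin{lemma}\label{le:prop}
Let $f$ be $M$-self-concordant-like, $x,d\in\R^n$ and $\varrho:=M\norm{d}_2$.
\begin{itemize}
\item[$\mathrm{a)}$] We have $e^{-\varrho}\nabla^2f(x)\preceq\nabla^2f(x+d)\preceq e^\varrho\nabla^2f(x)$. Hence the mean Hessian $\bar H$ on $[x,x+d]$ satisfies
\[
\tfrac1{1+\varrho}\nabla^2f(x)\preceq\tfrac{1-e^{-\varrho}}\varrho\nabla^2f(x)\preceq\bar H\preceq\tfrac{e^\varrho-1}\varrho\nabla^2f(x).
\]
\item[$\mathrm{b)}$] If $\varrho\le1$, then
\begin{gather*}
e^{-1}\norm{d}_x^2\le f(x+d)-f(x)-\ip{\nabla f(x),d}\le(e-2)\norm{d}_x^2,\\
\norm{\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d}_2\le(e-2)M\norm{d}_x^2 .
\end{gather*}
\item[$\mathrm{c)}$] If $\nabla f(\xs)=0$ and $\nabla^2f(\xs)\succ0$, then for every $v$:
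\[
\norm{v}_x\le\norm{v}_{\xs}+\tfrac M2\norm{v}_2\,\ip{\nabla f(x),x-\xs}^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Parts a) and b) are standard \cite[Lemmas 2.5 and 2.7]{Doikov}. For c), let $u:=x-\xs$ and $x_s:=\xs+su$. By \eqref{eq:scl}, the symmetric bilinear form $D^3f(x_s)[\cdot,\cdot,v]$ has norm at most $M\norm{v}_2$ with respect to $\norm{\cdot}_{x_s}$. Applying it to $(u,v)$ gives $\frac d{ds}\norm{v}_{x_s}\le\frac M2\norm{v}_2\norm{u}_{x_s}$. We integrate and use the Cauchy--Schwarz inequality, noting that $\int_0^1\norm{u}_{x_s}^2ds=\ip{\nabla f(x),u}$. \Eproof
\end{proof}

\subsection{Proof of Lemma \ref{le:base}: The Euclidean baselines}
a) Let $u:=(\xs-x^k)/(1+2r)$. Then $M\norm{u}_2\le1$, and $d=u/2$ is feasible. Since $(e-2)/2\le e^{-1}$, Lemma \ref{le:prop}b) and convexity give
\begin{align*}
\Delta_{k+1}-\Delta_k&\le\tfrac12\big(\ip{\nabla f(x^k),u}+e^{-1}\norm{u}_{x^k}^2\big)\\
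&\le\tfrac12\big(f(x^k+u)-f(x^k)\big)\le-\Delta_k/(2+4r).
\end{align*}

b) Let $q:=\norm{\nabla f(x^k)}_2$, $\omega:=\norm{d^k}_{x^k}^2$ and $u:=x^k-\xs$, and let $s_k$ be the step length. The derivative of $s\mapsto f(x^k+sd^k)$ is at most $-q+\omega(e^{Ms}-1)/M$. This bound is convex in $s$ and vanishes at $s_k$, so
\[
\Delta_k-\Delta_{k+1}\ge\tfrac12qs_k\ge\frac{q^2}{2(\omega+Mq)}.
\]
In particular $\ip{\nabla f(x^k),u}\ge\Delta_k\ge qs_k/2$, which is equivalent to $\norm{x^{k+1}-\xs}_2\le\norm{u}_2$. By induction, $M\norm{u}_2\le r$. If $\sigma$ is the smallest eigenvalue of $\nabla^2f(\xs)$, Lemma \ref{le:prop}a) and c) give $q\ge\sigma\norm{u}_2/(1+r)$ and $\omega\le2\kappa\sigma+Mrq/2$. Therefore
\[
\Delta_k-\Delta_{k+1}\ge\frac{q\norm{u}_2}{4\kappa(1+r)+r(2+r)}\ge\frac{\Delta_k}{(1+r)(4\kappa+2r)}.
\]
\Eproof

\subsection{Proof of Theorem \ref{th:local}: Quadratic convergence}
Let $r_k:=M\norm{x^k-\xs}_2$ and $H_k:=\nabla^2f(x^k)$, and let $\bar H$ be the mean Hessian on $[x^k,\xs]$. The optimality conditions of \eqref{eq:prob} and \eqref{eq:PN}, with the monotonicity of $\partial g$, give
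\[
\norm{x^{k+1}-\xs}_{x^k}^2\le\ip{(H_k-\bar H)(x^k-\xs),x^{k+1}-\xs}.
\]
By Lemma \ref{le:prop}a), it follows that
\begin{equation}\label{eq:onestep}
\norm{x^{k+1}-\xs}_{x^k}\le\frac{e^{r_k}-r_k-1}{r_k}\norm{x^k-\xs}_{x^k}.
\end{equation}
Put $\zeta_k:=M\sigma^{-1/2}\norm{x^k-\xs}_{\xs}$, so that $r_k\le\zeta_k\le\sqrt\kappa\,r_k$. Changing the local norm on both sides of \eqref{eq:onestep} yields
\[
\zeta_{k+1}\le e^{r_k}\frac{e^{r_k}-r_k-1}{r_k}\,\zeta_k .
\]
Since $S\le1/8$ implies $r\le1/2$, we get $\zeta_1\le e^rS\le2S\le1/4$. For $0\le s\le1/2$ we have $e^s-s-1\le0.6s^2$ and $0.6e^s\le1$. Induction then gives $\zeta_{k+1}\le r_k\zeta_k\le\zeta_k^2$ for $k\ge1$. Finally, $r\le0.4\kappa^{-1/4}$ gives $S\le0.6\cdot0.16<1/8$. \Eproof

\subsection{Proof of Lemma \ref{le:member}: The self-concordant-like property}
Smoothness is clear, since $G$ is a smooth function of $\norm{\xi}_2^2$. The assumption $m\ge1$ gives $Y\ge1$, and hence
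\begin{equation}\label{eq:sizes}
1\le a(0)\le e^{2\Lambda},\qquad \max\{Y,\,t_0^{-2},\,\beta\}\le e^\Lambda,\qquad r/t_0\le6/\delta .
\end{equation}
We write directions as $u=(u_0,\bar u)$ and $v=(v_0,\bar v)$ in $\R\times\R^m$. We call a function $\theta$ \emph{regular} at $(t,y)$ if, for all $u$ and $v$:
\begin{align}
D^2\theta[u,u]&\ge\tfrac12\big(a(t)u_0^2+\norm{\bar u}_2^2\big),\label{eq:reg1}\\
|D^3\theta[u,u,v]|&\le\big((1+C\delta)|v_0|+C\norm{\bar v}_2\big)D^2\theta[u,u].\label{eq:reg2}
\end{align}
The function $\fout$ is regular everywhere. Indeed, $a''=a$, $|a'''|\le a$, and the remaining terms form a quadratic whose Hessian form is at least $\frac12\norm{\bar u}_2^2$.

\medskip
\noindent\textbf{Step 1: The cone.}
Let $\xi:=e^{-\nu}y$ and $\rho:=\norm{\xi}_2$. The eigenvalues of $\nabla^2G(\xi)$ along $\xi$ and orthogonally to $\xi$ are
\[
\omega_1(\rho)=\frac1{1+\rho^2},\qquad \omega_2(\rho)=\frac{\arctan\rho}\rho=\int_0^1\frac{ds}{1+s^2\rho^2}.
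\]
We have $\omega_1\le\omega_2\le1$ and $-2\le\rho\omega_i'/\omega_i\le0$ for $i=1,2$. Moreover $|\omega_1'|\le\omega_1$, and $|\omega_2'|=(\omega_2-\omega_1)/\rho\le\min\{1,\pi/(2\rho^2)\}\le3\omega_1$. Splitting vectors into radial and orthogonal components gives
\[
D^3G[\bar u,\bar u,\bar v]=\omega_1'\bar u_\rho^2\bar v_\rho+\omega_2'\big(\bar v_\rho\norm{\bar u_\perp}_2^2+2\bar u_\rho\ip{\bar u_\perp,\bar v_\perp}\big).
\]
So $G$ is $10$-self-concordant-like.

Put $W:=\nabla_y^2\Gamma=\beta e^{-\nu}\nabla^2G(\xi)$ and $Z:=\beta e^\nu\ln(1+\rho^2)$. Regarding $\nu$ as an independent variable, we have
\[
\partial_\nu\rho=-\rho,\qquad \partial_\nu\Gamma=-Z/2,\qquad \partial_\nu\nabla_y\Gamma=-\beta\xi/(1+\rho^2).
\]
Since $\rho^2/(1+\rho^2)\le\ln(1+\rho^2)$, the first two $\nu$-derivatives of $Z$ are bounded by $CZ$. The first two $\nu$-derivatives of $\nabla_y\Gamma$ have norm at most $\beta\rho/(1+\rho^2)\le(Z\beta e^{-\nu}\omega_1)^{1/2}$. The eigenvectors of $W$ do not depend on $\nu$, and its eigenvalues have logarithmic $\nu$-derivatives $-1-\rho\omega_i'/\omega_i\in[-1,1]$. As $\nu\ge0$, $|\nu'|\le1$ and $|\nu''|,|\nu'''|\le C$, we obtain
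\begin{equation}\label{eq:cone}
\begin{aligned}
&|\partial_t^i\Gamma|\le CZ\quad(i=1,2,3),&&|\ip{\partial_t^i\nabla_y\Gamma,\bar u}|\le C\sqrt Z\,\norm{\bar u}_W\quad(i=1,2),\\
&-W\preceq\partial_tW\preceq W,&&|D_y^3\Gamma[\bar u,\bar u,\bar v]|\le10\norm{\bar v}_2\norm{\bar u}_W^2 .
\end{aligned}
\end{equation}

\noindent\textbf{Step 2: The function $\fin$ is regular for $\norm{y}_2\le Y$.}
Outside $t_0<t<2r-t_0$ we have $\fin=\fout$. Two zones remain.

\emph{The middle zone $2t_0\le t\le2r-2t_0$.} Here $\fin=a+\frac12\norm{y}_2^2+\Gamma$. The derivatives of $\Gamma$ that involve $t$ vanish unless $|t-r|\ge5\ln(1/\delta)$. In that case $e^\nu\le2\delta^5\cosh(t-r)$, and $A\ge\delta^2\beta$ gives $\beta e^\nu\le2\delta^3a$. Also $\ln(1+\rho^2)\le C/\delta$ by \eqref{eq:sizes}. So wherever those derivatives do not vanish,
\[
Z\le C\delta^2a\qquad\text{and}\qquad\norm{\bar v}_W\le\sqrt a\,\norm{\bar v}_2 .
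\]
Let $N:=au_0^2+\norm{\bar u}_2^2+\norm{\bar u}_W^2$. We have
\begin{align*}
D^2\fin[u,u]&=N+u_0^2\partial_t^2\Gamma+2u_0\ip{\partial_t\nabla_y\Gamma,\bar u},\\
D^3\fin[u,u,(1,0)]&=a'u_0^2+\ip{\partial_tW\bar u,\bar u}+u_0^2\partial_t^3\Gamma+2u_0\ip{\partial_t^2\nabla_y\Gamma,\bar u},\\
D^3\fin[u,u,(0,\bar v)]&=u_0^2\ip{\partial_t^2\nabla_y\Gamma,\bar v}+2u_0\ip{\partial_tW\bar u,\bar v}+D_y^3\Gamma[\bar u,\bar u,\bar v].
\end{align*}
By \eqref{eq:cone}, the first line is at least $(1-C\delta)N$. The second and third are bounded in absolute value by $(1+C\delta)N$ and $C\norm{\bar v}_2N$. This proves regularity.

\emph{The edge zone $r-2t_0\le|t-r|\le r-t_0$.} Here $a\ge a(0)/2\ge1/2$ and $\nu\ge r-4/3-5\ln(1/\delta)$, so $\beta e^{-\nu}\le C\delta t_0$. We have
\[
\max\{\Gamma,Z\}\le\beta e^{-\nu}Y^2,\qquad\norm{\nabla_y\Gamma}_2\le\beta e^{-\nu}Y,\qquad W\preceq\beta e^{-\nu}\mathbb I .
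\]
Together with \eqref{eq:cone} and $|h^{(i)}|\le Ct_0^{-i}$, this gives, for $j\le2$ and $i+j\le3$,
\[
\norm{\partial_t^iD_y^j(h\Gamma)}\le C\delta\,t_0^{1-i}Y^{2-j}\le C\delta\,(Y/t_0)^{2-j}\le C\delta\,a^{1-j/2}.
\]
Likewise $\norm{D_y^3(h\Gamma)}\le C\delta$. Next, $|\eta^{(i)}|\le C\delta^{-1}t_0^{-i}$ by \eqref{eq:sizes}. The function $q_1:=-\eta\ip{b,y}+\eta^2\norm{b}_2^2$ is affine in $y$ and satisfies
\begin{align*}
|\partial_t^iq_1|&\le C\delta^{-2}t_0^{-3}Y^2\le C\delta a&&(i\le3),\\
\norm{\partial_t^i\nabla_yq_1}_2&\le C\delta^{-1}t_0^{-2}Y\le C\delta\sqrt a&&(i\le2).
\end{align*}
Now $\fin=a+\frac12\norm{y}_2^2+q$ with $q:=q_1+h\Gamma$. Let $N:=au_0^2+\norm{\bar u}_2^2$. Since $a\ge1/2$, the above bounds give $|D^2q[u,u]|\le C\delta N$ and $|D^3q[u,u,v]|\le C\delta\norm{v}_2N$. Regularity follows.

\medskip
\noindent\textbf{Step 3: The walls.}
We have $|\phi'''|\le\phi''+1$ and $e^{|s|-2}\le\phi''(s)+1\le e^{|s|}$. Since $\phi''$ is nondecreasing in $|s|$, we also have $\phi'^2\le2\phi\phi''$, and $\phi(s)\ge\frac12\phi''(|s|-1)$ for $|s|\ge1$. Thus
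\begin{equation}\label{eq:growth}
e^{|s|}\le e^3(2\phi(s)+1)\qquad\text{for all }s.
\end{equation}
Writing $\norm{u}_\Phi^2:=D^2\Phi[\bar u,\bar u]$, we deduce
\begin{equation}\label{eq:walls}
\begin{gathered}
|D\Phi[u]|\le\sqrt{2\Phi}\,\norm{u}_\Phi,\qquad \norm{u}_\Phi^2\le C(\Phi+1)\norm{\bar u}_2^2,\\
|D^3\Phi[u,u,v]|\le C\norm{\bar v}_2\big(\norm{u}_\Phi^2+\norm{\bar u}_2^2\big).
\end{gathered}
\end{equation}
As $K^2=e^{12/\delta}$, inequality \eqref{eq:growth} shows that $|y_i-y_{i-1}|<\ell$ in the tube. Consequently
\begin{equation}\label{eq:tube}
\norm{y}_\infty<m\ell\quad\text{and}\quad\norm{y}_2\le Y\qquad\text{in the tube.}
\end{equation}

\noindent\textbf{Step 4: Joining the pieces.}
Outside the tube, $\varphi=\Phi+\fout$, which is regular by \eqref{eq:walls}. Consider a point of the tube. Put $p:=\fin-\fout$, $\Psi:=\psi(\Phi)\in[0,1]$ and
\[
N:=\norm{u}_\Phi^2+\Psi D^2\fin[u,u]+(1-\Psi)D^2\fout[u,u].
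\]
By \eqref{eq:tube}, Step 2 applies. Since $a\ge\delta^2$, inequality \eqref{eq:reg1} gives $\norm{\bar u}_2^2\le2N$ and $\norm{u}_2^2\le P^2N$.

The function $p$ vanishes unless $0\le t\le2r$. By \eqref{eq:sizes} and \eqref{eq:cone}, $p$ and its derivatives of order at most three are bounded in the tube by $(Ce^\Lambda/\delta)^C$. Since $\Lambda=c_0/\delta$ and $\delta\le c_0$, this is at most $P$ when $c_0$ is small.

For $0\le s\le K^2$ and $j\le3$ we have $|\psi^{(j)}(s)|\le CK(K+s)^{-j-1}$. The chain rule and \eqref{eq:walls} give
\begin{equation}\label{eq:Psi}
\begin{aligned}
|D\Psi[u]|&\le CK^{-1/2}\sqrt N,&\quad |D^2\Psi[u,v]|&\le CK^{-1/2}\sqrt N\,\norm{\bar v}_2,\\
|D^2\Psi[u,u]|&\le CK^{-1}N,& |D^3\Psi[u,u,v]|&\le CK^{-1}N\norm{\bar v}_2 .
\end{aligned}
\end{equation}
They also give $|D\Psi[v]|\le CK(\Phi+1)(K+\Phi)^{-2}\norm{\bar v}_2$. Now $\frac{\Phi+1}{K+\Phi}\le1-\Psi+\frac1K$, and $\frac K{K+\Phi}\le\Psi+\frac CK$ because $\chi(s)\le Cs$ for $s\ge0$. Both fractions are at most one, so
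\begin{equation}\label{eq:Psi2}
|D\Psi[v]|\le C\big(\min\{\Psi,1-\Psi\}+K^{-1}\big)\norm{\bar v}_2 .
\end{equation}
Since $K^{-1/2}P^2=P^{-1}\le\delta$, the bounds \eqref{eq:Psi} yield
\[
D^2\varphi[u,u]=N+2D\Psi[u]\,Dp[u]+p\,D^2\Psi[u,u]\ge(1-C\delta)N .
\]
The third derivative is
\begin{align*}
D^3\varphi[u,u,v]={}&\big(D^3\Phi+\Psi D^3\fin+(1-\Psi)D^3\fout\big)[u,u,v]\\
&+D\Psi[v]\,D^2p[u,u]\\
&+2D\Psi[u]\,D^2p[u,v]+D^2\Psi[u,u]\,Dp[v]\\
&+2D^2\Psi[u,v]\,Dp[u]+p\,D^3\Psi[u,u,v].
\end{align*}
By regularity and \eqref{eq:walls}, the first line is bounded by $((1+C\delta)|v_0|+C\norm{\bar v}_2)N$. The quantity $|D^2p[u,u]|$ is at most $D^2\fin[u,u]+D^2\fout[u,u]$, and also at most $P^3N$. So \eqref{eq:Psi2} bounds the second line by $C\norm{\bar v}_2N$. By \eqref{eq:Psi}, the last two lines are bounded by $C\delta\norm{v}_2N$.

Thus $\varphi$ has a positive definite Hessian and satisfies \eqref{eq:reg2} everywhere. Passing to $f$ replaces $\bar v$ by $\delta\bar v$, so $f$ is $(1+C\delta)$-self-concordant-like.

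Near $(r,0)$ we have $\Phi=\eta=\nu=0$ and $\Psi=h=1$. There $f(t,y)=a(t)+\frac12\delta^2\norm{y}_2^2+\beta G(\delta y)$. At $(r,0)$, this function has value $A$, zero gradient and Hessian $\mathrm{diag}(A,\delta^2(1+\beta)\mathbb I)$, whose condition number is $\kappa$. \Eproof

\subsection{Proof of Theorem \ref{th:lower}: The lower bound}
\noindent\textbf{What the method sees.}
Definition \ref{de:affine} is invariant under linear changes of variables. We may therefore work with $\varphi$, in the coordinates $t$ and $w:=y-(t/t_0)b$.

Consider a point with $w_m=0$. If $t<t_0$, then $\fin=\fout$ near it. If $t\ge t_0$, then $y_m\ge m\ell$, so the point is outside the tube by \eqref{eq:tube}. In both cases, in a neighborhood of the point,
\begin{equation}\label{eq:seen}
\varphi=a(t)+\frac{t^2\norm{b}_2^2}{2t_0^2}+\frac12\norm{w}_2^2+\phi\Big(w_1+\frac{m\ell t}{t_0}\Big)+\sum_{i=2}^m\phi(w_i-w_{i-1}).
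\end{equation}
Let $V_k:=\{w_i=0\text{ for all }i>k\}$. We claim that an affine sequence with $x^0=0$ has $x^k\in V_k$ for all $k<m$. This is clear for $k=0$. Suppose that it holds for all $j<k$, where $1\le k<m$. Let $\Ac$ change the signs of $w_{k+1},\dots,w_m$. Then $\Ac$ fixes each $x^j$ with $j<k$. Near such a point, \eqref{eq:seen} holds and its terms with $i>k$ vanish. So $\Ac$ is a symmetry of $x^0,\dots,x^{k-1}$, and hence $x^k\in V_k$.

\medskip
\noindent\textbf{The residual.}
The initial residual is $a(0)-A$. For $k<m$, the point $x^k$ has $w_m=0$, so its residual is at least $a(t)-A+\Phi(y)$. If $t\ge t_0$, this exceeds $K^2\ge a(0)$. If $t<t_0$, it is at least $a(t_0)-A$, and
\[
\ln\frac{a(0)-A}{a(t_0)-A}=\int_{r-t_0}^r\coth\frac s2\,ds\le t_0\Big(1+\frac2{r-t_0}\Big)\le\frac16+\frac25<\ln2 .
\]
So the residual is not halved for any $k<m$.

\medskip
\noindent\textbf{The parameters.}
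We have $Y=\delta^3t_0^2\sqrt{\kappa(1+\beta)\cosh r}$. Treating $r\le1$ and $r\ge1$ separately gives $\delta^6S/125\le Y\le S$. Hence $m\le S^{2/3}$, and
\[
\tfrac12(Y/\ell)^{2/3}\ge\tfrac12(\delta^7S/1625)^{2/3}\ge c_1S^{2/3}\Lambda^{-5}
\]
for an absolute constant $c_1>0$. If $m\ge1$, then $m$ is at least the left-hand side. If $m=0$, the claim concerns only $k=0$, and a one-dimensional quadratic proves it.

It remains to absorb the constant $M=1+C\delta$ of Lemma \ref{le:member}. Given $r$, we perform the construction with $r':=\max\{r/2,r-1\}$ in place of $r$. For small $c_0$ we have $M\le1+1/(1+r')$, so $Mr'\le r'+\min\{r',1\}=r$. The instance therefore lies in $\Pc(r,\kappa)$. Replacing $r$ by $r'$ decreases $\Lambda$, and it decreases $S$ by at most an absolute factor. \Eproof

\subsection{Proof of Corollary \ref{co:norm}: An unknown norm}
Take $\varphi$ from the preceding proof; the case $m=0$ is again trivial. For $U\in\R^{2m\times m}$ with orthonormal columns $U_1,\dots,U_m$ and for $(t,z)\in\R\times\R^{2m}$, put
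\[
y:=U^Tz+(t/t_0)b,\qquad z_\perp:=z-UU^Tz,\qquad f_U(t,z):=\varphi(t,y)+\tfrac12\norm{z_\perp}_2^2 .
\]
By Lemma \ref{le:member}, $(f_U,0)\in\Pc(r,\kappa)$ for the norm whose square is $t^2+\delta^{-2}\norm{y}_2^2+A^{-1}\norm{z_\perp}_2^2$.

After the query $x^k=(t^k,z^k)$ with $k<m$, choose a unit vector $U_{k+1}$ orthogonal to $U_1,\dots,U_k$ and to $z^1,\dots,z^k$. For the final matrix $U$, the vector $w=U^Tz^k$ has $w_i=0$ for $i>k$. Since $\norm{U^Tz}_2^2+\norm{z_\perp}_2^2=\norm{z}_2^2$, formula \eqref{eq:seen} shows that $f_U$ depends near $x^k$ only on $U_1,\dots,U_{k+1}$. The queries can thus be answered consistently with the final function. All of them have $w_m=0$, so the preceding bound on the residual applies. \Eproof

\subsection{Proof of Theorem \ref{th:upper}: The upper bound}
\noindent\textbf{Step 1: The norm.}
Let $\Delta:=f(x^0)-\fs$. We claim that
\begin{equation}\label{eq:Bprop}
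\begin{gathered}
M\norm{\cdot}_2\le\norm{\cdot}_B,\qquad\norm{x^0-\xs}_B\le D,\\
\nabla^2f(\xs)\preceq EB,\qquad\tfrac12e^{-4r}E\le\Delta\le E .
\end{gathered}
\end{equation}
Let $u^\star:=\xs-x^0$. Then $g_0=-\bar Hu^\star$, where $\bar H$ is the mean Hessian on $[x^0,\xs]$. Lemma \ref{le:prop}a) gives $e^{-r}\lambda_0\le\norm{u^\star}_{x^0}\le(1+r)\lambda_0$. It also gives the first of the inequalities
\[
\tfrac12e^{-r}\norm{u^\star}_{x^0}^2\le\Delta\le\lambda_0\norm{u^\star}_{x^0},
\]
and the second follows from convexity. This proves the last claim. Since $\mu\le\lambda_0^2$, both cases of \eqref{eq:B} satisfy $H_0\preceq\lambda_0^2B$, which proves the third claim. The condition number of $H_0$ is at most $e^{2r}\kappa$, so
\begin{equation}\label{eq:N}
\norm{u^\star}_{x^0}/\sqrt\mu\le\max\{re^r\sqrt\kappa,\ 1+r\},\qquad M\norm{\cdot}_2\le\norm{\cdot}_{x^0}/\sqrt\mu .
\end{equation}
If $r\ge1/2$, then $e^r\le12(e^r-r-1)$, and the first two claims follow.

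Let $r<1/2$ and $d:=-H_0^{-1}g_0$. By \eqref{eq:onestep}, $\norm{d-u^\star}_{x^0}\le\vartheta\norm{u^\star}_{x^0}$, where $\vartheta:=(e^r-r-1)/r\le0.3$. Then \eqref{eq:N} gives
\[
\norm{d-u^\star}_{x^0}/\sqrt\mu\le2S+\tfrac12,\qquad\text{and so}\qquad M\norm{d}_2\le1+2S .
\]
Write any vector as $u=\alpha d+u'$ with $\ip{H_0d,u'}=0$. Then
\[
\norm{u}_B^2=2(1+2S)^2\alpha^2+2\norm{u'}_{x^0}^2/\mu\ge M^2\norm{u}_2^2 .
\]
For $u=u^\star$ we have $|\alpha|\le1/(1-\vartheta)\le3/2$ and $\norm{u'}_{x^0}\le\norm{u^\star-d}_{x^0}$. Hence $\norm{u^\star}_B\le3(1+2S)\le D$, which completes the proof of \eqref{eq:Bprop}.

From now on we change variables so that $B=\mathbb I$, and scale $f$ so that $E=1$. By \eqref{eq:Bprop}, $f$ is then $1$-self-concordant-like. Note that $\gamma\le1/2$, $T\ge3$ and $D\le e^T$.

\medskip
\noindent\textbf{Step 2: The inner loop.}
Let $R(z,\tau):=\nabla f(z)/\tau+z-y^k$. We show that the loop maintains $\norm{R}_2\le1$, which holds initially. Under this condition the Newton step $d$ satisfies $\norm{d}_z^2+\tau\norm{d}_2^2\le\tau\norm{d}_2$. Hence $\norm{d}_2\le1$ and $\norm{d}_z^2\le\tau/4$. By Lemma \ref{le:prop}b), $\norm{R}_2\le(e-2)/4\le1/5$ after the step. The loop then divides $\tau$ by a factor $q$ with $1\le q\le1+(2+2\norm{z-y^k}_2)^{-1}$. This replaces $R$ by $qR-(q-1)(z-y^k)$, whose norm is at most $3/10+1/2<1$.

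Let $z(\tau)$ minimize $f+\frac\tau2\norm{\cdot-y^k}_2^2$. By strong convexity, $\norm{z-z(\tau)}_2\le\norm{R}_2\le1$. The distance $\norm{z(\tau)-y^k}_2$ is nonincreasing in $\tau$, so all inner iterates satisfy $\norm{z-y^k}_2\le\norm{z(\tau_k)-y^k}_2+1$. In particular the loop terminates. With $s_k:=\norm{x^{k+1}-y^k}_2$, the last bound is at most $s_k+2$. The number of inner steps is therefore at most
\begin{equation}\label{eq:inner}
1+4(s_k+3)\ln\max\{1,\norm{\nabla f(y^k)}_2/\tau_k\}.
\end{equation}

\noindent\textbf{Step 3: The outer loop.}
Let $\mathcal E_k:=A_k(f(x^k)-\fs)+\frac12\norm{v^k-\xs}_2^2$. Using convexity at $x^{k+1}$ and $A_{k+1}-A_k=\gamma A_{k+1}$, we get
\begin{align*}
\mathcal E_{k+1}-\mathcal E_k&\le A_{k+1}\ip{\nabla f(x^{k+1}),x^{k+1}-y^k}+\tfrac12\gamma^2A_{k+1}^2\norm{\nabla f(x^{k+1})}_2^2\\
&=\frac{\norm{R(x^{k+1},\tau_k)}_2^2-s_k^2}{2\gamma^2}\le\frac{1-s_k^2}{2\gamma^2}.
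\end{align*}
We have $\mathcal E_0\le\frac32D^2$, $k_{\max}\le4T/\gamma$ and $\gamma^{-3}=D^2$. Summation gives, for $k\le k_{\max}$,
\begin{equation}\label{eq:outer}
\mathcal E_k\le4TD^2\qquad\text{and}\qquad\sum_{i<k}s_i^2\le8T/\gamma .
\end{equation}
Since $A_{k_{\max}}\ge D^2e^{3T}$, it follows from \eqref{eq:Bprop} that
\[
f(x^{k_{\max}})-\fs\le4Te^{-3T}\le e^{-T}\le\varepsilon\Delta .
\]

\noindent\textbf{Step 4: The number of evaluations.}
By \eqref{eq:outer}, $f(x^k)-\fs\le4T$ and $\norm{v^k-\xs}_2\le3\sqrt TD$. By the definition of $y^k$ and the Cauchy--Schwarz inequality,
\[
\norm{x^k-\xs}_2\le3\sqrt TD+\sum_{i<k}s_i\le9TD .
\]
Let $u:=x^k-\xs$ and $\theta(s):=f(\xs+su)-\fs$. Integrating $\theta'''\le\norm{u}_2\theta''$ twice gives
\[
\ip{\nabla f(x^k),u}=\theta'(1)\le\theta''(0)+\norm{u}_2\theta(1)\le\norm{u}_2^2+4T\norm{u}_2 .
\]
By Lemma \ref{le:prop}c), $\nabla^2f(x^k)\preceq CT^2D^2\,\mathbb I$ for all $k\le k_{\max}$. Lemma \ref{le:prop}a) on the segment $[x^{k+1},y^k]$ now yields
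\[
\norm{\nabla f(y^k)}_2\le\tau_k(1+s_k)+CT^2D^2e^{s_k}.
\]
As $1/\tau_k\le A_{k_{\max}}\le D^2e^{8T}$, the logarithm in \eqref{eq:inner} is at most $s_k+CT$. By \eqref{eq:outer}, the total number of evaluation points is at most
\[
CT\sum_{k<k_{\max}}(1+s_k^2)\le CT^2D^{2/3}.
\]
Finally, $T\le C(\Lambda+\ln(1/\varepsilon))$ and $D\le12\Lambda(1+S)$, which gives the stated bound. \Eproof

\end{document}
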